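# Implementation in Berk–Nash Rationalizability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which social choice functions a designer can reach when agents learn from past play and their models may be misspecified. There are at least three agents, their models are regular and identified, and the designer uses one compact, continuous mechanism with lotteries and quasilinear transfers that must vanish in the long run. Call a rule *separated* if states with different prescribed outcomes are never perceived alike on the same data. For separated rules, four properties are equivalent: implementability in Berk–Nash equilibrium, implementability in Berk–Nash rationalizability, almost-sure implementability by myopic Bayesian learning, and continuity together with a version of Maskin monotonicity. With correct models, separation need not be assumed, so every continuous Maskin monotonic rule can be reached by fictitious play. In that case we also show that the characterization of Berk–Nash rationalizable implementation fails with two agents, with finite mechanisms, or without a common forecast.

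## 1 Introduction

Implementation theory judges a mechanism by its equilibria. A rule is implementable if, in every state, all equilibria of some mechanism deliver the outcome that the rule prescribes. When agents know neither the state nor one another's preferences, the usual defense of this criterion is that they will find their way to equilibrium with experience.

That defense assumes that learning settles down. Fictitious play can cycle (Shapley (1964)), and so can a single Bayesian with a misspecified model (Nyarko (1991)). General results on misspecified learning take the environment as given and ask when behavior converges (Esponda, Pouzo and Yamamoto (2021); Fudenberg, Lanzani and Strack (2021); Frick, Iijima and Ishii (2023)). A designer chooses the game, and faces a different question: which objectives must she give up in order to be sure of convergence?

We show that, in a broad class of problems, she gives up none. Suppose there are at least three agents with identified models, and the designer can use lotteries and quasilinear transfers. Suppose also that her rule is separated: two states that call for different outcomes never lead all agents to the same perceived preferences on the same data. If the rule can be implemented in Berk–Nash equilibrium, then there is a mechanism under which learning converges to it almost surely, from all full-support priors and with vanishing transfers. The rules in question are exactly those that are continuous and *Berk–Nash monotonic*. This is Maskin's condition, applied to the preferences that agents come to hold when the prescribed outcome is their only source of data. With four or more agents, or with correct models, transfers can be made arbitrarily small at every message profile.

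Our tool is the Berk–Nash rationalizability of Esponda and Pouzo (2025, henceforth EP25). They prove that it contains all limit actions. They also observe that, with three or more players, it refines correlated rationalizability, because everyone responds to one common forecast. We find that for a designer this refinement is as good as equilibrium. A small example shows where its strength comes from. Let $n$ agents each guess the average of the others' guesses in $[0,1]$, under quadratic loss. Every profile is rationalizable in the classical sense. Under a common forecast, however, best replies satisfy $x^i-x^j=-\mathbb E[x^i-x^j]/(n-1)$, so for $n\ge3$ only unanimous profiles survive. The common forecast has a second use under misspecification. It is also the distribution to which beliefs are fitted, so by eliciting it the designer can tell which data produced the agents' beliefs.

Maskin (1999) introduced monotonicity. In finite environments with known preferences, lotteries and transfers, Chen, Kunimoto, Sun and Xiong (2022) show that it characterizes mixed Nash implementation by finite mechanisms. Implementation in classical rationalizability would guarantee the success of adaptive learning (Milgrom and Roberts (1991)), but it requires more than monotonicity (Bergemann, Morris and Tercieux (2011); Chen, Kunimoto, Sun and Xiong (2021); Xiong (2023)). The gap includes three-person majority rule, which our theorem covers. We show that the stronger condition returns if there are two agents, if forecasts may differ, or if the mechanism is finite.

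Earlier work on implementation by learning restricts either the objective or the adjustment process in other ways. Healy and Mathevet (2012) build contractive mechanisms for Walrasian and Lindahl allocations under quasilinearity and curvature bounds. Cabrales (1999) and Cabrales and Serrano (2011) study agents who move at random to better replies. The closest result is due to Banerjee, Chen and Sun (2025). With finitely many states and known preferences, they implement monotonic rules in correlated equilibrium, which controls the time averages of regret matching. Fictitious play need not approach correlated equilibria, so their result does not apply to it. Ours covers belief-based learning, gives convergence of period-by-period outcomes, allows compact state spaces, and lets perceived preferences move with the data that the mechanism itself generates.

We treat social choice functions and not correspondences. The designer knows how the agents' models depend on the state, although she does not know the state. We do not balance transfers before the limit, and we give no rate of convergence.

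Section 2 describes the problem. Section 3 states and proves the equivalence. Section 4 compares it with classical rationalizable implementation, and Section 5 treats small transfers, separation, and approximation.

## 2 Design problem

### 2.1 Setup

**Primitives.** There are agents $i=1,\dots,n$, a set of outcomes $Z$, and a set of states $\Omega$. Outcome $z$ gives agent $i$ a consequence $y$ drawn from $Q^i(\cdot\mid z)$. Her model is a family $\{Q^i_\theta:\theta\in\Theta^i\}$ of kernels that are mutually absolutely continuous with $Q^i$. Her payoff is $\pi^i(z,y)$ plus a monetary transfer. The true kernel, the model kernels and the payoff function may all depend on the state $\omega$. An agent knows her own model and payoff function, and need not know anything about $\Omega$.

Let $\Lambda^i(\theta,z,y)$ be the log-likelihood ratio of $Q^i(\cdot\mid z)$ to $Q^i_\theta(\cdot\mid z)$, and put

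$$u^i(z,\theta,\omega):=\int\pi^i(z,y)\,Q^i_\theta(dy\mid z),\qquad K^i(\theta,z,\omega):=\int\Lambda^i(\theta,z,y)\,Q^i(dy\mid z).$$

Spaces of probability measures carry the weak topology. The following assumptions are maintained throughout.

**Assumption 1 (regularity).** The sets $Z$, $\Omega$ and $\Theta^i$ are nonempty compact metric spaces, and $u^i$ and $K^i$ are real-valued and continuous. In each state, $\Lambda^i$ is measurable and is Lipschitz in $\theta$ with a measurable constant $H^i(z,y)$. The second moments of $\Lambda^i$ and $H^i$ under $Q^i(\cdot\mid z)$ are bounded uniformly in $(\theta,z)$.

**Assumption 2 (identification).** For every $i$, $\omega$ and $\lambda\in\Delta Z$, the function $\theta\mapsto\int K^i(\theta,z,\omega)\lambda(dz)$ has a unique minimizer $\theta^i(\omega,\lambda)$.

**Perceived preferences.** Fix $z_0\in Z$. When past outcomes have distribution $\lambda$, agent $i$'s *perceived utility* is

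$$v^i(\omega,\lambda):=u^i(\cdot,\theta^i(\omega,\lambda),\omega)-u^i(z_0,\theta^i(\omega,\lambda),\omega)\in C(Z).$$

By the maximum theorem, it is continuous in $(\omega,\lambda)$ for the supremum norm. We write $v=(v^i)_i$ and $\langle\phi,\ell\rangle:=\int\phi\,d\ell$.

Perceptions are *data-independent* if $v$ does not depend on $\lambda$. This is so when models are correctly specified. It is also so when agents know their preferences, in which case each $\Theta^i$ is a singleton.

A *rule* is a function $f:\Omega\to Z$.

**Definition 1.** *A rule $f$ is* separated *if $f(\omega)=f(\omega')$ whenever $v(\omega,\lambda)=v(\omega',\lambda)$ for some $\lambda\in\Delta Z$.*

The comparison holds the data fixed. Two states may look alike under different data without violating separation.

**Example (Assigning effort).** We use the technology of Heidhues, Kőszegi and Strack (2018), as specified in EP25. An outcome is an assignment of efforts $z\in[0,\bar a]^n$. The state lists the workers' returns $\omega^i$, each in a compact interval of positive numbers. Worker $i$ produces $(\alpha^*+z^i)\omega^i$ plus standard normal noise, and her payoff is output less a cost $c(z^i)$. The cost is differentiable and strictly convex, with $c(0)=c'(0)=0$. She believes that mean output is $(\alpha+z^i)\theta$, where $\alpha,\alpha^*>0$ are fixed. If $\Theta^i$ is a large enough interval and $z_0=0$, then

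$$\theta^i(\omega,\lambda)=\omega^i\,\frac{\mathbb E_\lambda[(\alpha+z^i)(\alpha^*+z^i)]}{\mathbb E_\lambda[(\alpha+z^i)^2]},\qquad v^i(\omega,\lambda)(z)=\theta^i(\omega,\lambda)z^i-c(z^i).$$

The ratio is positive, so $v(\cdot,\lambda)$ is injective and every rule is separated. ♦

### 2.2 Solution concepts

**Mechanisms.** A *mechanism* consists of compact metric message spaces $M^i$, a continuous outcome function $g:M\to\Delta Z$ on $M:=\times_iM^i$, and continuous transfers $\tau^i:M\to\mathbb R$. Agents know the mechanism. A distribution $\sigma\in\Delta M$ generates the data $\lambda(\sigma):=\int g\,d\sigma$. The best replies to it are

$$F^i(\sigma,\omega):=\arg\max_{m^i}\int\Big[\big\langle v^i(\omega,\lambda(\sigma)),g(m^i,m^{-i})\big\rangle+\tau^i(m^i,m^{-i})\Big]\sigma^{-i}(dm^{-i}).$$

For closed $A\subseteq M$, the operator of EP25 is

$$\Gamma_\omega(A):=\bigcup_{\sigma\in\Delta A}\ \times_iF^i(\sigma,\omega).$$

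The set $A$ is *self-justified* if $A\subseteq\Gamma_\omega(A)$. The *Berk–Nash rationalizable* set $\mathcal B(\omega)$ is the union of the closed self-justified sets. A *Berk–Nash equilibrium* (Esponda and Pouzo (2016)) is a product measure $\sigma$ with $\operatorname{supp}\sigma^i\subseteq F^i(\sigma,\omega)$ for all $i$.

**Lemma 1.** *The set $\mathcal B(\omega)$ is nonempty and compact, and $\Gamma_\omega(\mathcal B(\omega))=\mathcal B(\omega)$. Berk–Nash equilibria exist, and the equilibrium correspondence has a closed graph.*

**Learning.** The same mechanism is played in every period $t$:

- Agents send $m_t$, which may depend on the past and on independent randomization.
- An outcome $z_t\sim g(m_t)$ and consequences $y^i_t\sim Q^i(\cdot\mid z_t)$ are drawn.
- Everyone sees $(m_t,z_t)$. Agent $i$, who starts from a full-support prior on $\Theta^i$, updates on $(z_t,y^i_t)$ by Bayes' rule.

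Let $\sigma_t$ be the empirical distribution of $m_1,\dots,m_{t-1}$. We call $(m_t)$ a *learning process* if each $m^i_t$ comes within $\varepsilon_t$ of maximizing $i$'s current expected payoff, given her posterior and the forecast $\sigma_t^{-i}$. The errors $\varepsilon_t$ may be random and must vanish almost surely. Exact best replies to the consistent forecasts of EP25 are a special case. With known preferences, so is fictitious play.

**Lemma 2.** *In state $\omega$, almost surely every limit point of a learning process lies in $\mathcal B(\omega)$. Independent draws from a Berk–Nash equilibrium form a learning process.*

These lemmas adapt results of Esponda and Pouzo (2016) and EP25. Because our message spaces need not be Euclidean, the Appendix supplies proofs.

**Definition 2.** *A mechanism* implements $f$ in Berk–Nash rationalizability *if, in every state $\omega$,*

$$g(m)=\delta_{f(\omega)}\quad\text{and}\quad\tau^i(m)=0\ \text{ for all } i \tag{1}$$

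*at every $m\in\mathcal B(\omega)$. It* implements $f$ in Berk–Nash equilibrium *if (1) holds on the support of every equilibrium. It* implements $f$ by learning *if, in every state and for every learning process, $g(m_t)\Rightarrow\delta_{f(\omega)}$ and $\tau(m_t)\to0$ almost surely.*

## 3 Monotonic rules can be learned

**Definition 3.** *Let $z=f(\omega)$. State $\omega$ is* sustainable at $\omega'$ *if, for every $i$, the outcome $z$ maximizes $v^i(\omega',\delta_z)-v^i(\omega,\delta_z)$ on $Z$. The rule is* Berk–Nash monotonic *if $f(\omega')=f(\omega)$ whenever $\omega$ is sustainable at $\omega'$.*

Sustainability says that, when all data come from $z$, passing from $\omega$ to $\omega'$ weakly enlarges each agent's lower contour set at $z$ among lotteries with transfers. With data-independent perceptions, the condition is therefore Maskin monotonicity on that domain.

**Theorem 1.** *Let $n\ge3$ and let $f$ be separated. The following are equivalent.*

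*(a) $f$ is continuous and Berk–Nash monotonic.*

*(b) $f$ is implementable in Berk–Nash equilibrium.*

*(c) $f$ is implementable in Berk–Nash rationalizability.*

*(d) $f$ is implementable by learning.*

*The implications (c) ⇒ (d) ⇒ (b) ⇒ (a) hold for every $n$ and without separation. If $Z$ and $\Omega$ are finite, the message spaces can be taken to be Euclidean.*

*Proof of (c) ⇒ (d) ⇒ (b) ⇒ (a).* Lemma 2 and continuity of the mechanism give (c) ⇒ (d). Almost surely, every point in the support of an equilibrium is a limit point of independent draws from it. Hence Lemma 2 also gives (d) ⇒ (b).

Assume (b). Let $\omega$ be sustainable at $\omega'$, put $z=f(\omega)$, and take an equilibrium $\sigma$ at $\omega$. Then $\lambda(\sigma)=\delta_z$. Passing to $\omega'$ raises the payoff of any message against $\sigma^{-i}$ by at most $[v^i(\omega',\delta_z)-v^i(\omega,\delta_z)](z)$, with equality on $\operatorname{supp}\sigma^i$. So $\sigma$ is an equilibrium at $\omega'$, and $f(\omega')=z$.

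Finally, $\lambda(\sigma)=\delta_{f(\omega)}$ on the compact graph of the equilibrium correspondence. Thus $f$ has a closed graph and is continuous. □

Before proving (a) ⇒ (c), we record two consequences. When perceptions are data-independent, states that are perceived alike are sustainable at each other, so monotonicity implies separation.

**Corollary 1.** *Let $n\ge3$ and let perceptions be data-independent. A rule is implementable in Berk–Nash rationalizability, or by learning, if and only if it is continuous and Maskin monotonic.*

**Example (continued).** The function $v^i(\omega',\delta_z)-v^i(\omega,\delta_z)$ is linear in $i$'s effort, and its slope is zero only if $\omega'^i=\omega^i$. Every rule with interior values is therefore monotonic. For $\bar a$ large, this includes the objectively optimal assignment $z^i=(c')^{-1}(\omega^i)$. With three or more workers, the designer can make effort converge to it with vanishing transfers. If $\alpha\ne\alpha^*$, the workers remain convinced that it is the wrong level of effort. ♦

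### 3.1 The mechanism

Agents maintain a distribution of *claims* about the state. Each agent controls a share $1/n$ of the outcome, and may change it by paying the valuation that a claim attributes to her. A purchase sets off an alarm. Alarms trigger tests that reveal perceived utilities, while forecasts reveal the data behind them. The two together point to a state, which is added to the claims.

The purchases play the role of Maskin's challenges, and the tests play that of the dictator lotteries of Abreu and Matsushima (1992). Tests triggered by challenges appear in Chen et al. (2022) and Banerjee, Chen and Sun (2025). Quadratic rewards for predicting others' messages appear in Healy and Mathevet (2012).

**Normalizations.** Assume (a). Let $V\subseteq C(Z)$ be the compact set of all perceived utilities. Rescale payoffs and money so that $\|\phi\|_\infty\le1$ on $V$. If $d_0$ is the given metric on $Z$, replace it with

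$$d(x,z):=\max\Big\{\min\{d_0(x,z),1\},\ \max_{\phi\in V}\sqrt{|\phi(x)-\phi(z)|/2}\Big\}\le1 .$$

Since $V$ is equicontinuous, the topology is unchanged. For $\ell\in\Delta Z$ and $p\in\Delta\Omega$, define

$$r_z(\ell):=\int d(x,z)\,\ell(dx),\qquad r(\ell,p):=\int r_{f(\omega)}(\ell)\,p(d\omega).$$

Write $[\phi]_z:=\phi-\phi(z)$. For $\phi,\phi'\in V$,

$$\big|[\phi-\phi']_z(x)\big|\le\min\{2\|\phi-\phi'\|_\infty,\,4d(x,z)^2\}\le\sqrt{8\|\phi-\phi'\|_\infty}\;d(x,z).$$

By compactness, $\|v^i(\omega,\lambda)-v^i(\omega,\delta_z)\|_\infty\to0$ uniformly as $r_z(\lambda)\to0$. Hence there is a continuous nondecreasing function $\kappa$ on $[0,\infty)$, with $\kappa(0)=0$, such that

$$\big|[v^i(\omega,\lambda)-v^i(\omega,\delta_z)]_z(x)\big|\le\kappa(r_z(\lambda))\,d(x,z)\quad\text{for all }i,\omega,\lambda,x,z. \tag{2}$$

Put $\rho(t):=3t\kappa(2t)+t^2$, and note that $\rho(t)=o(t)$ as $t\downarrow0$.

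**Prices.** Claim $\omega$ attributes to agent $i$ the willingness to pay

$$b^i(x,\omega):=[v^i(\omega,\delta_{f(\omega)})]_{f(\omega)}(x).$$

The price of a lottery $\ell$, given claims $p$, is

$$P^i(\ell,p):=\min_\xi\int b^i\,d\xi+\rho(r(\ell,p)),$$

where $\xi\in\Delta(Z\times\Omega)$ ranges over the measures with marginals $\ell$ and $p$. An optimal transport cost with a continuous integrand on compact spaces is continuous in the marginals (Villani (2009), Theorem 5.20). So $P^i$ is continuous. Also, $P^i(\delta_z,p)=0$ if $f\equiv z$ on $\operatorname{supp}p$.

**Tests.** Fix a full-support $\nu\in\Delta Z$. An agent who reports $\hat v\in V$ obtains the lottery $T(\hat v)$, which consists of the measure $\frac12(1+\hat v)\nu$ with the remaining mass placed on $z_0$. She pays $\frac14\int\hat v^2d\nu$. If her perceived utility is $\phi$, then $\phi(z_0)=0$ and her net payoff is

$$\tfrac12\int\phi\,d\nu+\tfrac14\int\phi^2d\nu-\tfrac14\int(\phi-\hat v)^2d\nu. \tag{3}$$

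This is at most $1$, and its unique maximizer is $\hat v=\phi$.

**Messages and outcomes.** Each agent sends a lottery $\ell^i\in\Delta Z$, a test intensity $w^i\in[0,\frac12]$, a report $\hat v^i\in V$, and claims $p^i\in\Delta\Omega$. The outcome is

$$g:=\frac1n\sum_ig^i,\qquad g^i:=\big(1-(w^i)^2\big)\ell^i+(w^i)^2\,T(\hat v^i).$$

Agent $i$'s *alarm* is $a^i:=r(\ell^i,p^i)+w^i$, and we set $A^i:=\frac1{4n}\sum_{j\ne i}a^j$.

Agent 1 also names a state $\hat\omega\in\Omega$. The claims and all remaining coordinates are *forecasts*. Each has a *target* that depends only on the other agents' messages.

| Forecast | Sent by | Target |
|---|---|---|
| $p^i$ | each $i$ | $\frac1{n-1}\sum_{j\ne i}\tilde p^j$ |
| $h^1$ | 1 | $\frac1{n-1}\sum_{j\ne1}g^j$ |
| $h^2,\ h^3$ | 2, 3 | $g^1$ |
| $\gamma$ | 1 | $w^2w^3$ |
| $e^2$ | 2 | $\omega\mapsto\gamma\sum_{j\ne2}\Vert\hat v^j-v^j(\omega,\hat\lambda^3)\Vert_\infty$ |
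| $e^3$ | 3 | $\omega\mapsto\gamma\,\Vert\hat v^2-v^2(\omega,\hat\lambda^2)\Vert_\infty$ |
| $s$ | 1 | $\min\{\frac12,\max_\omega e(\omega)\}$ |

Superscripts in the table index agents, and

$$e:=e^2+e^3,\qquad\hat\lambda^j:=\tfrac{n-1}nh^1+\tfrac1nh^j,\qquad\tilde p^1:=(1-s)p^1+s\,\delta_{\hat\omega},\qquad\tilde p^j:=p^j\ \ (j\ne1).$$

The forecasts $h^j$ lie in $\Delta Z$, and $\gamma$ and $s$ lie in $[0,\frac12]$. Each $e^j$ lies in the closed convex hull in $C(\Omega)$ of the range of its target, which is a compact set of nonnegative functions.

All forecast spaces embed affinely and homeomorphically in Hilbert spaces. For measures, use $p\mapsto(2^{-k}\int\psi_k\,dp)_k$, with $(\psi_k)$ dense in the unit ball of continuous functions. For functions, use $L^2$ of a full-support probability measure on $\Omega$. Below, $\|\cdot\|$ denotes these Hilbert norms.

**Transfers.** Let $\Phi^i$ be the sum, over agent $i$'s forecasts, of $\|\text{forecast}-\text{target}\|^2$. For agent 1, add $e(\hat\omega)$. With $C:=5+\rho(1)$ and indices taken modulo $n$, set

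$$n\tau^i:=-\big(1-(w^i)^2\big)P^i(\ell^i,p^{i+1})-\frac{(w^i)^2}4\int(\hat v^i)^2d\nu+2w^iA^i-C(w^i)^2-\Phi^i.$$

This mechanism is compact and continuous. It is finite-dimensional when $Z$ and $\Omega$ are finite.

### 3.2 Proof of (a) ⇒ (c)

Fix the true state $\omega^*$. Write $z^*:=f(\omega^*)$ and $\mathcal B:=\mathcal B(\omega^*)$. For each $m\in\mathcal B$, choose $\sigma_m\in\Delta\mathcal B$ to which every component of $m$ is a best reply. Let $\mathbb E_m$ denote expectation over a profile drawn from $\sigma_m$, and put $v^i_m:=v^i(\omega^*,\lambda(\sigma_m))$.

**Lemma 3 (Best replies).** *At every $m\in\mathcal B$:*

*(i) Each forecast equals the $\mathbb E_m$-mean of its target, and $\hat\omega$ minimizes $\mathbb E_me$.*

*(ii) The lottery $\ell^i$ maximizes $\ell\mapsto\langle v^i_m,\ell\rangle-\mathbb E_mP^i(\ell,p^{i+1})$.*

*(iii) We have $w^i\le\mathbb E_mA^i$, and $w^i>0$ if and only if $\mathbb E_mA^i>0$. If $w^i>0$, then $\hat v^i=v^i_m$.*

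*Proof.* An agent's forecasts, and $\hat\omega$ in the case of agent 1, enter her own payoff only through $\Phi^i$. This gives (i). The objective in (ii) enters with the positive weight $(1-(w^i)^2)/n$, and the test payoff (3) enters with weight $(w^i)^2/n$. This gives (ii) and the last claim in (iii).

Let $X$ and $Y$ be the maximized values of these two objectives. Then $X\ge-3-\rho(1)$ and $Y\le1$. The intensity maximizes $2w\,\mathbb E_mA^i-(C+X-Y)w^2$ on $[0,\frac12]$, and $C+X-Y\ge1$. The rest of (iii) follows. □

Let $G$ be the set of states $\omega$ such that either $\omega$ is sustainable at $\omega^*$, or

$$v(\omega,\lambda(\sigma))=v(\omega^*,\lambda(\sigma))\quad\text{for some }\sigma\in\Delta\mathcal B. \tag{4}$$

The set $G$ is closed and contains $\omega^*$. Monotonicity and separation give $f\equiv z^*$ on $G$.

Steps 1 and 2 show that all claims in $\mathcal B$ are supported on $G$. In those two steps we may assume $G\ne\Omega$.

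*Step 1: Only states in $G$ are added to the claims.* Call a function on $\Omega$ *conclusive* if it is nonnegative, zero at $\omega^*$, and positive outside $G$.

Take $m\in\mathcal B$. By Lemma 3(i), $\hat\lambda^2=\hat\lambda^3=\lambda(\sigma_m)$. If $\gamma>0$ at $m$, then $\mathbb E_m[w^2w^3]>0$, so $\mathbb E_mA^i>0$ for every $i$. All reports at $m$ are then truthful, by Lemma 3(iii). Whether or not $\gamma>0$, the targets of $e^2$ and $e^3$ at $m$ therefore add up to

$$\omega\mapsto\gamma\sum_j\big\|v^j(\omega^*,\lambda(\sigma_m))-v^j(\omega,\lambda(\sigma_m))\big\|_\infty .$$

This function is conclusive if $\gamma>0$ and zero otherwise.

Agents 2 and 3 average their targets against the same distribution. So, at every $m\in\mathcal B$, the function $e$ is conclusive if $\sigma_m\{\gamma>0\}>0$ and zero otherwise. Applying Lemma 3(i) once more,

$$s>0\text{ at }m\iff\sigma_m\{e\text{ is conclusive}\}>0 .$$

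In that case $\mathbb E_me$ is conclusive, so $\hat\omega\in G$.

*Step 2: All claims are supported on $G$.* Let $\beta(p):=\int\operatorname{dist}(\omega,G)\,p(d\omega)$. Consider the compact set of claims $p^i$ sent by any agent at any profile in $\mathcal B$, and suppose that the maximum of $\beta$ on it is positive. Among the maximizers, choose $p^*$ of largest norm.

Suppose $p^i=p^*$ at some $m\in\mathcal B$. Then $p^*$ is the average of $\mathbb E_m\tilde p^j$ over $j\ne i$. By Step 1, $\beta(\tilde p^1)=(1-s)\beta(p^1)$ on $\mathcal B$. It follows that, $\sigma_m$-almost surely, each $p^j$ with $j\ne i$ maximizes $\beta$, and $s=0$ if $i\ne1$. Thus $p^*$ is an average of claims whose norms are at most $\|p^*\|$. Strict convexity of the squared norm gives

$$p^j=p^*\ \text{ for all } j\ne i,\qquad s=0\ \text{ if } i\ne1,\qquad\text{throughout }\operatorname{supp}\sigma_m. \tag{5}$$

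Define

$$S:=\{m\in\mathcal B:\ s=0\text{ and }p^j=p^*\text{ for all }j\}.$$

Since $n\ge3$, (5) produces a profile at which two agents send $p^*$. At any such profile $m$, applying (5) to both agents gives $\operatorname{supp}\sigma_m\subseteq S$. Hence $S$ is nonempty, and $\sigma_m\in\Delta S$ for every $m\in S$.

We claim that some alarm is positive at each $m\in S$. Suppose that all alarms are zero at $m$. Then $f$ equals a constant $z$ on $\operatorname{supp}p^*$, every $\ell^i$ equals $\delta_z$, and every $w^i$ is zero. By Lemma 3(iii), all alarms vanish $\sigma_m$-almost surely. Since $\sigma_m\in\Delta S$, this gives $\lambda(\sigma_m)=\delta_z$.

Because $\beta(p^*)>0$, some state in $\operatorname{supp}p^*$ is not sustainable at $\omega^*$. By continuity, there are an agent $i$, an outcome $x$, a number $\eta>0$ and an open set $U$ with $p^*(U)>0$ such that

$$v^i_m(x)-v^i_m(z)\ge b^i(x,\omega)+\eta\quad\text{for all }\omega\in U .$$

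For $0<t\le p^*(U)$, consider the lottery $(1-t)\delta_z+t\delta_x$. Couple mass $t$ from $U$ with $x$, and all remaining mass with $z$. The objective in Lemma 3(ii) then exceeds its value at $\delta_z$ by at least $t\eta-\rho(t)$, which is positive for small $t$. This contradicts $\ell^i=\delta_z$ and proves the claim.

We now use $\sigma_m\in\Delta S$ repeatedly. At each $m\in S$ there is an agent $k$ with $\mathbb E_ma^k>0$, so $w^i>0$ for all $i\ne k$. At least two intensities are thus positive at every profile in $S$, which makes every $A^i$ positive on $S$. In turn, every $w^i$ is positive on $S$, then $\gamma>0$ on $S$, then $e$ is conclusive on $S$, and finally $s>0$ on $S$. This contradicts the definition of $S$.

*Step 3: The outcome is $z^*$.* Let $R$ and $W$ be the maxima of $r_{z^*}(\ell^i)$ and of $w^i$ over all agents and all profiles in $\mathcal B$. By Step 2, $r(\cdot,p^j)=r_{z^*}$ on $\mathcal B$. Lemma 3(iii) gives $W\le(R+W)/4$, so $W\le R$. Therefore

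$$r_{z^*}(\lambda(\sigma))\le R+W^2\le2R\quad\text{for all }\sigma\in\Delta\mathcal B .$$

Choose $m$ and $i$ with $r_{z^*}(\ell^i)=R$. For every $\omega\in G$ and $x\in Z$,

$$\begin{aligned}b^i(x,\omega)&\ge[v^i(\omega^*,\delta_{z^*})]_{z^*}(x)-2\kappa(2R)\,d(x,z^*)\\&\ge[v^i_m]_{z^*}(x)-3\kappa(2R)\,d(x,z^*).\end{aligned}$$

If $\omega$ is sustainable, the first inequality holds by definition, even without the error term. If $\omega$ satisfies (4), it follows by applying (2) to both $\omega$ and $\omega^*$. The second inequality is one more use of (2).

Integrating against any coupling and recalling the definition of $\rho$, we obtain

$$\langle v^i_m,\ell^i\rangle-\mathbb E_mP^i(\ell^i,p^{i+1})\le v^i_m(z^*)+3\kappa(2R)R-\rho(R)=v^i_m(z^*)-R^2,$$

where $\ell^i$ is held at its value in $m$. The lottery $\delta_{z^*}$ yields $v^i_m(z^*)$. Hence $R=0$, then $W=0$, and $g=\delta_{z^*}$ on $\mathcal B$.

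*Step 4: Transfers vanish.* By Step 3 and Lemma 3(i), on $\mathcal B$ we have, in succession, $h^j=\delta_{z^*}$, $\gamma=0$, $e^2=e^3=0$ and $s=0$. All of these forecasts equal their targets. At every $m\in\mathcal B$, the claims satisfy

$$p^i-p^j=\frac1{n-1}\,\mathbb E_m[p^j-p^i].$$

The maximum of $\|p^i-p^j\|$ on $\mathcal B$ is thus at most $1/(n-1)$ times itself, so it is zero. The claims therefore equal their targets as well, and $\Phi^i=0$. Since $w^i=0$ and $P^i(\delta_{z^*},p^{i+1})=0$, every transfer is zero. □

## 4 Relationship to rationalizable implementation

In this section perceptions are data-independent, and we write $v^i(\omega)$. EP25's *weak* Berk–Nash rationalizability lets each agent use her own forecast. Here it coincides with correlated rationalizability. We define implementation for it by (1). The next condition is due to Bergemann, Morris and Tercieux (2011); see also Chen et al. (2021).

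**Definition 4.** *A rule satisfies* Maskin monotonicity\* *if there is a partition of $\Omega$, with $f$ constant on each cell, that has the following property. Let $E$ be a cell with outcome $z$. If, for each $i$, there is $\omega_i\in E$ such that $z$ maximizes $v^i(\omega)-v^i(\omega_i)$, then $\omega\in E$.*

**Theorem 2.** *Let perceptions be data-independent. A rule satisfies the condition in Definition 4 in each of the following cases:*

*(i) It is implementable in weak Berk–Nash rationalizability.*

*(ii) It is implementable in Berk–Nash rationalizability and $n=2$.*

*(iii) It is implementable in Berk–Nash rationalizability by a finite mechanism.*

Case (i) is essentially the necessity result of Bergemann, Morris and Tercieux, and (ii) combines it with Theorem 4 of EP25. Case (iii) is new. It rests on the following fact.

**Lemma 4.** *Consider a finite game with data-independent payoffs. If every player's payoff is constant on the Berk–Nash rationalizable set $\mathcal B$, then $\mathcal B$ is a product set.*

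*Proof.* For $\sigma\in\Delta\mathcal B$, put $F(\sigma):=\times_iF^i(\sigma)\subseteq\mathcal B$. Choose $\sigma$ so that $D:=F(\sigma)$ is maximal under inclusion, and fix $m\in D$.

All messages in $D^i$ give agent $i$ the same payoff against $\sigma$. They also give her the same payoff against $m^{-i}$, because $D\subseteq\mathcal B$. They are therefore tied along the whole segment from $\sigma$ to $\delta_m$. The part of this segment on which $F=D$ is closed, by maximality. It is also open, since $F\subseteq D$ nearby by finiteness, and the ties force equality. Hence $F(\delta_m)=D$ for every $m\in D$.

Now suppose that $\sigma'\in\Delta\mathcal B$ and that $F(\sigma')$ contains some $m\in D$. For $\tilde m^i\in F^i(\sigma')$, the profile $(\tilde m^i,m^{-i})$ lies in $\mathcal B$. So $\tilde m^i$ does as well as $m^i$ against $m^{-i}$, and $\tilde m^i\in F^i(\delta_m)=D^i$.

Thus $F(\sigma')\cap D\ne\varnothing$ if and only if $F(\sigma')\subseteq D$. The first condition is closed in $\sigma'$ and the second is open. Since $\Delta\mathcal B$ is connected, both hold everywhere, and $\mathcal B=\Gamma(\mathcal B)=D$. □

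*Proof of Theorem 2.* Let $S(\omega)$ be the relevant solution set. It is a product set in each case. In (i) this is immediate, and in (iii) it is Lemma 4. In (ii), any two conjectures can be combined into a product forecast, so the product of the projections of $S(\omega)$ is self-justified.

A best reply to a profile in $S(\omega)$ stays in $S(\omega)$, and so yields the same outcome and no transfer. Every profile in $S(\omega)$ is therefore a Nash equilibrium at $\omega$.

Partition the states according to $S(\omega)$. Take $E$, $z$, $\omega$ and $(\omega_i)$ as in Definition 4, and let $S$ be the solution set on $E$. At any $m\in S$, agent $i$ is best replying in state $\omega_i$, and hence also in state $\omega$. So $S\subseteq S(\omega)$ and $f(\omega)=z$.

Conversely, let $\tilde m^i\in S^i(\omega)$ and $m\in S$. The profile $(\tilde m^i,m^{-i})$ lies in $S(\omega)$, so it yields $z$ and no transfer. Then $\tilde m^i$ is a best reply to $m^{-i}$ at $\omega_i$, and $\tilde m^i\in S^i$. Thus $S(\omega)=S$, which means $\omega\in E$. □

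**Example (Majority rule).** Let $Z=\{0,1\}$ and $\Omega=\{0,1\}^3$, with $v^i(\omega)(z)=(2\omega^i-1)z$. Majority rule is monotonic, so Corollary 1 applies to it.

It violates Definition 4. The state $111$ must share a cell with each of $011$, $101$ and $110$. Taking for $\omega_i$ the one in which $i$ prefers $0$ puts $000$ in the same cell. With two agents, the same argument excludes the monotonic rule that chooses $1$ whenever someone prefers it. A common forecast, a third agent and an infinite message space are thus all needed for (a) ⇒ (c). ♦

## 5 Extensions

### 5.1 Small transfers

**Theorem 3.** *Let $f$ be separated, continuous and Berk–Nash monotonic. Suppose that $n\ge4$, or that $n=3$ and perceptions are data-independent. For every $\bar\tau>0$, some mechanism with $|\tau^i|\le\bar\tau$ at all message profiles implements $f$ in Berk–Nash rationalizability, and hence by learning.*

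*Proof.* We use a continuous version of the slicing device of Abreu and Matsushima (1992, 1994). For $x\in Z^3$, let $\operatorname{Maj}(x)\in\Delta Z$ give each coordinate a weight proportional to the distance between the other two. If all three coincide, let it be the point mass at their common value. This map is continuous, and it equals $\delta_z$ whenever two coordinates equal $z$.

Agents $i=1,2,3$ now also send $x^i_1,\dots,x^i_L\in Z$. The outcome becomes

$$(1-\epsilon)\bar g+\frac\epsilon n\sum_ig^i,\qquad\bar g:=\frac1L\sum_k\operatorname{Maj}(x_k).$$

Add $\frac1L\sum_kr(\delta_{x^i_k},p^i)$ to the alarm of each $i\le3$. If $n\ge4$, let agent 4 send a forecast $h^4$ with target $\bar g$, and replace $\hat\lambda^j$ with $(1-\epsilon)h^4+\epsilon\hat\lambda^j$. If perceptions are data-independent, the value of $\hat\lambda^j$ is irrelevant. Multiply all the transfers defined so far by $\epsilon$.

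Agent $i$'s influence on slice $k$ is

$$J^i_k(x,x'):=\max_{\phi\in V}\big|\langle\phi,\operatorname{Maj}(x,x^{-i}_k)-\operatorname{Maj}(x',x^{-i}_k)\rangle\big|.$$

Its maximum $\bar J^i_k$ over $(x,x')$ is at most $2$, and is zero when the other two agents agree. Put $\chi^i_k:=\max\{0,1-\sum_{l<k}\bar J^i_l\}$, which does not depend on $i$'s message. Charge each $i\le3$ the further fine

$$\frac1L\sum_k\int\Big[\chi^i_k\,J^i_k(x^i_k,f(\omega))+\epsilon\,d(x^i_k,f(\omega))\Big]p^{i+1}(d\omega).$$

Since $\sum_k\chi^i_k\bar J^i_k\le3$, this fine is at most $3/L+\epsilon$. All transfers are therefore below $\bar\tau$ when $L$ is large and $\epsilon$ is small.

An agent's slice reports enter her payoff separately from her other coordinates, so Lemma 3 still holds. Step 1 is unchanged. So is Step 2, because zero alarms on $S$ now also force every slice report to equal $z$. All claims in $\mathcal B$ thus prescribe $z^*$.

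Suppose inductively that, on $\mathcal B$, all reports for slices $l<k$ equal $z^*$. Then $\chi^i_k=1$ on $\mathcal B$. Against any profile in $\mathcal B$, reporting $x\ne z^*$ in place of $z^*$ in slice $k$ gains at most $J^i_k(x,z^*)/L$ and costs strictly more. So all slice reports on $\mathcal B$ equal $z^*$. The new fines and alarm terms vanish, and $h^4$, if present, equals its target $\delta_{z^*}$. Steps 3 and 4 now apply as before. □

### 5.2 The role of separation

With two outcomes, separation is itself necessary, and we obtain a characterization of all implementable rules.

**Proposition 1.** *Let $n\ge3$ and $Z=\{0,1\}$. Each of (b), (c) and (d) holds if and only if $f$ is continuous, Berk–Nash monotonic and separated.*

*Proof.* By Theorem 1, it suffices to derive separation from (b). Identify $\lambda$ with the probability of outcome $1$. Suppose that $f(\omega)=0$, $f(\omega')=1$ and $v(\omega,\lambda^\circ)=v(\omega',\lambda^\circ)$.

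Consider the perceptions that agree with those of $\omega'$ for $\lambda\le\lambda^\circ$ and with those of $\omega$ for $\lambda\ge\lambda^\circ$. They are continuous, so by the proof of Lemma 1 the mechanism has an equilibrium $\sigma$ under them. If $\lambda(\sigma)\le\lambda^\circ$, then $\sigma$ is an equilibrium at $\omega'$, so $\lambda(\sigma)=1$. It is then also an equilibrium at $\omega$, so $\lambda(\sigma)=0$, a contradiction. The other case is symmetric. □

Monotonicity alone does not imply separation. Let every agent have payoff $z(y^2-1)$ and model $y\sim\mathcal N(\theta,1)$, with $\theta\in[-1,1]$. In state $\omega\in\{0,1\}$, let the truth be $y\sim\mathcal N(\omega(2z-1),1)$. Then $v^i(\omega,\lambda)(z)=\omega(2\lambda-1)^2z$. The rule $f(\omega)=\omega$ is monotonic, but separation fails at $\lambda=\frac12$, so the rule cannot be implemented.

With three or more outcomes, we do not know whether (b) implies (c) for rules that are not separated.

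### 5.3 Approximation

Monotonicity can be dispensed with if the designer accepts a small amount of noise in the outcome. This parallels virtual implementation (Abreu and Matsushima (1992)). Treat $\Delta Z$ as the outcome space, and include the realized outcome in each agent's consequence. Assumptions 1 and 2 are preserved.

**Corollary 2.** *Let $n\ge3$ and let $f$ be continuous and separated. For every $\epsilon\in(0,1)$ and full-support $\nu\in\Delta Z$, the rule $\omega\mapsto(1-\epsilon)\delta_{f(\omega)}+\epsilon\nu$ is implementable by learning.*

*Proof.* The new rule is continuous and separated. A difference of expected utilities is maximized at a full-support lottery only if it is constant. Sustainability therefore implies equal perceptions on the data from that lottery, and separation gives monotonicity. Apply Theorem 1. □

The proof of Theorem 1 distinguishes zero alarms from small ones. Its conclusion nevertheless survives small persistent mistakes.

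**Proposition 2.** *Suppose a mechanism implements $f$ in Berk–Nash rationalizability. For every $\eta>0$ there is $\delta>0$ with the following property. In any state, if the optimization errors satisfy $\limsup_t\varepsilon_t\le\delta$ almost surely, then almost surely $r_{f(\omega)}(g(m_t))+\sum_i|\tau^i(m_t)|<\eta$ for all large $t$.*

*Proof.* By the proof of Lemma 2, the limit points of play form a closed set that is self-justified by $\delta$-best replies. It suffices to show that, for small $\delta$, the inequality holds on every such set in every state.

Otherwise there are $\delta_k\to0$, $\omega_k\to\omega$ and corresponding sets $S_k$, each containing a profile that violates it. Let $S$ be the closed set of subsequential limits of points drawn from the $S_k$. Passing to limits in the justifying forecasts shows that $S\subseteq\Gamma_\omega(S)$, so $S\subseteq\mathcal B(\omega)$. By continuity of $f$, $g$ and $\tau$, the set $S$ also contains a violating profile. This contradicts (1). □

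## 6 Appendix

### 6.1 Proof of Lemma 1

The objective defining $F^i$ is continuous in $(m^i,\sigma,\omega)$. So $F^i$ has nonempty values and a closed graph. The monotone operator $\Gamma_\omega$ therefore maps nonempty compact sets to nonempty compact sets. The set $B:=\bigcap_k\Gamma_\omega^k(M)$ is nonempty and compact, contains every closed self-justified set, and satisfies $\Gamma_\omega(B)\subseteq B$.

If $m\in B$, then for each $k$ the profile $m$ is a best reply to some $\sigma_k\in\Delta\Gamma^k_\omega(M)$. Any limit point of $(\sigma_k)$ lies in $\Delta B$ and also justifies $m$. Hence $B=\Gamma_\omega(B)=\mathcal B(\omega)$.

On $\times_i\Delta M^i$, the correspondence $\sigma\mapsto\times_i\Delta F^i(\sigma,\omega)$ has nonempty convex values and a graph that is closed jointly with $\omega$. The Kakutani–Fan–Glicksberg theorem gives an equilibrium, and limits of equilibria are equilibria. Only continuity of perceptions was used. □

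### 6.2 Proof of Lemma 2

Fix $\omega$, an agent $i$, and any message process with the timing of Section 2.2. Let $\bar\Lambda_t(\theta)$ be the average of $\Lambda^i(\theta,z_k,y^i_k)$ over $k<t$. For fixed $\theta$, the variables

$$\Lambda^i(\theta,z_k,y^i_k)-\int K^i(\theta,z,\omega)\,g(m_k)(dz)$$

are martingale differences with bounded variances. Their averages therefore vanish almost surely. The same strong law shows that the averages of $H^i(z_k,y^i_k)$ are almost surely bounded, so the functions $\bar\Lambda_t$ are equicontinuous. Using a countable dense subset of $\Theta^i$, we obtain, almost surely,

$$\sup_\theta\Big|\bar\Lambda_t(\theta)-\int K^i(\theta,z,\omega)\,\lambda(\sigma_t)(dz)\Big|\to0 .$$

Fix such a path and a subsequence along which $\sigma_t\Rightarrow\sigma$. Then $\bar\Lambda_t$ converges uniformly to a continuous function whose unique minimizer is $\theta^i(\omega,\lambda(\sigma))$. The posterior has density proportional to $\exp\{-(t-1)\bar\Lambda_t\}$ with respect to the prior. Outside any neighborhood of the minimizer, $\bar\Lambda_t$ eventually exceeds by a fixed margin its values on some smaller neighborhood, which has positive prior mass. As in Berk (1966), the posterior therefore converges along the subsequence to the point mass at $\theta^i(\omega,\lambda(\sigma))$.

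Now consider a learning process, and let $S$ be its closed set of limit points. For $m\in S$, take a subsequence with $m_t\to m$ and $\sigma_t\Rightarrow\sigma$. Since $\operatorname{dist}(m_t,S)\to0$, we have $\sigma\in\Delta S$. Passing to the limit in the $\varepsilon_t$-optimality conditions gives $m^i\in F^i(\sigma,\omega)$ for all $i$. So $S$ is self-justified.

Finally, if the $m_t$ are independent draws from an equilibrium $\sigma$, then $\sigma_t\Rightarrow\sigma$ almost surely. Each agent's objective converges uniformly to the one defining $F^i(\sigma,\omega)$, and $m^i_t\in F^i(\sigma,\omega)$. The optimization errors therefore vanish. □
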